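# From Nonlinear Time Series to Affine Systems: The Data Cost of Leaving Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

The affine fundamental lemma of Padoan, Eising, and Markovsky is motivated by linearization away from equilibrium. For a fixed number of inputs, its data requirement is linear in the order $n$. We ask how many samples are needed when the data come from the nonlinear plant itself. The plant is smooth, its linearization is controllable with an offset of order $\varepsilon$, and one noise-free input/state trajectory is recorded. Persistence of excitation recovers the linearization with error $O(\varepsilon)$, as does the linear model at a nearby equilibrium. We prove that, for one input and a generic offset, worst-case error $o(\varepsilon)$ requires more than $n^2/6$ samples, even with adaptive or randomized inputs. For $m$ inputs with generic controllability indices, which includes every single-input system, the least deterministic experiment length is $\Theta((n+m)(c+1))$. Here $c$ is an integer invariant of the offset that vanishes exactly at equilibria. The upper bound uses a first-order model, which a preliminary experiment can supply.

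## 1 Introduction

The fundamental lemma [2] describes the finite-horizon behavior of a controllable linear system by one recorded trajectory. It was extended to affine time-invariant (ATI) systems in [3], [4]. Padoan, Eising, and Markovsky [1] weakened the excitation condition of this extension. With $n$ states and $m$ inputs, their condition identifies an affine state equation from $(m+1)(n+1)$ transitions.

The application behind these results is nonlinear control, since a linearization away from equilibrium is an ATI system. However, the lemma concerns data generated by the linearization, whereas experiments are performed on the plant. At an equilibrium, one can make the discrepancy negligible by shrinking the experiment. Elsewhere this fails, because the offset moves the state away from the operating point.

This paper determines what that costs. Near the set of equilibria, a short affine experiment achieves the same order of accuracy as a linear model. At a generic operating point, improving on that order takes a number of samples quadratic in $n$, for fixed $m$. No excitation condition or estimator avoids this.

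*Related work.* For linear systems, universal inputs and shortest experiments are characterized in [5]–[7]. For nonlinear plants, De Persis and Tesi [8] show that scaling down an exciting experiment at an equilibrium makes the remainder negligible. Berberich et al. [3, Lemma 1] bound the mismatch between plant data and linearized data by squared distances to the linearization point. These two works are the closest to ours, and they give upper bounds. Xin et al. [9], [10] learn linearizations under noise by resetting the state before each sample. The bias that omitted quadratic terms cause in a linear fit is a classical design criterion [11]. We know of no earlier superlinear lower bound on the length of a noise-free trajectory needed to learn a linearization.

*Contributions.* For controllable linearizations and exact state measurements, we obtain:

1. a lower bound on the experiment length in terms of an invariant that we call the *offset index*;
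2. an experiment that matches this bound up to an absolute constant when the controllability indices are generic;
3. an adaptive experiment that reaches any prescribed order of accuracy.

*Paper organization.* Section 2 formulates the problem and Section 3 introduces the offset index. Section 4 states the bounds, Section 5 discusses them, and Section 6 works out an example. Section 7 concludes. Proofs are in the appendix.

*Notation and terminology.* We write $\sigma$ for the forward shift, $H_L(u)$ for the Hankel matrix of depth $L$, $\mathbb 1$ for a vector of ones, and $e_a$ for a standard unit vector. Vector norms are Euclidean and norms of derivatives are the induced ones. Following [1], a sequence $u$ is *persistently exciting of order $L$ for the model class $\mathcal A$* if $\operatorname{col}(H_L(u),\mathbb 1^\top)$ has full row rank.

## 2 A motivating problem in data-driven linearization

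Consider the plant
$$\sigma x=f(x,u),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m. \tag{1}$$
Put $z=\operatorname{col}(x,u)$ and $k=n+m$, and place the operating point at $z=0$. The goal is to learn the linearization $\ell_f(z)=f(0)+Df(0)z$.

Throughout, fix a controllable pair $(A,B)$, a vector $E\in\mathbb R^n$, and $M>0$. The *nominal system* is
$$\sigma x=Ax+Bu+E. \tag{2}$$
For $\varepsilon>0$, let $f_\varepsilon(z)=Ax+Bu+\varepsilon E$ and define the seminorm
$$\|\phi\|_\varepsilon=|\phi(0)|/\varepsilon+\|D\phi(0)\|.$$
We write $\|\phi\|_\circ$ when $\varepsilon=1$. For affine $\phi$, the quantity $\varepsilon\|\phi\|_\varepsilon$ is within a factor two of $\max_{|z|\le\varepsilon}|\phi(z)|$.

Let $\mathcal F_\varepsilon$ be the class of $C^3$ maps $f:\mathbb R^k\to\mathbb R^n$ with
$$\sup\|D^2f\|\le M,\qquad \sup\|D^3f\|\le M,\qquad \|f-f_\varepsilon\|_\varepsilon\le M\varepsilon .$$
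Estimates as $\varepsilon\to0$ are uniform over $\mathcal F_\varepsilon$, with $A,B,E,M$ fixed. By Taylor's theorem, for each fixed $\rho$,
$$f-f_\varepsilon=O(\varepsilon^2),\qquad Df-Df_\varepsilon=O(\varepsilon)\qquad\text{on }|z|\le\rho\varepsilon. \tag{3}$$

A *procedure of length $T$* chooses $x(1)$, and then chooses each of $u(1),\dots,u(T)$ from the states observed so far. After observing $x(T+1)$, it returns an affine map $\hat\ell$. It may use $A,B,E,M,\varepsilon$, and its signals are unconstrained. The optimal worst-case error of deterministic procedures is
$$R_T(\varepsilon)=\inf_{\text{procedures}}\ \sup_{f\in\mathcal F_\varepsilon}\|\hat\ell-\ell_f\|_\varepsilon .$$

We first record what the fundamental lemma achieves. For a sequence $\bar z$ of length $T$, put $Z(\bar z)=\operatorname{col}(\mathbb 1^\top,H_1(\bar z))$. A right inverse $G$ of $Z(\bar z)$ assigns to each scalar function $q$ the affine fit
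$$(\Lambda_Gq)(z)=[\,q(\bar z(1))\ \cdots\ q(\bar z(T))\,]\,G\operatorname{col}(1,z).$$
This fit reproduces affine functions. Its *bias* $\beta(G)$ is the maximum of $\|\Lambda_Gq\|_\circ$ over quadratic forms $q$ with $\|D^2q\|\le1$. The next lemma adapts the scaling argument of [8].

**Lemma 1 (Scaled experiments).** Let $\bar z$ be a trajectory of (2) and $G$ a right inverse of $Z(\bar z)$. Apply $\varepsilon\bar u$ to a plant $f\in\mathcal F_\varepsilon$ from the state $\varepsilon\bar x(1)+O(\varepsilon^2)$. Then the data satisfy $z_d/\varepsilon=\bar z+O(\varepsilon)$. Let $G_d=G+O(\varepsilon)$ be a right inverse of $Z(z_d/\varepsilon)$, for instance $G_d=G(Z(z_d/\varepsilon)G)^{-1}$. The predictor
$$\hat\ell(z)=[\,x_d(2)\ \cdots\ x_d(T+1)\,]\,g,\qquad g=G_d\operatorname{col}(1,z/\varepsilon), \tag{4}$$
satisfies $\|\hat\ell-\ell_f\|_\varepsilon\le nM\beta(G)\,\varepsilon+O(\varepsilon^2)$.

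In (4), $\mathbb 1^\top g=1$ and $H_1(z_d)g=z$, so this is the predictor of the affine fundamental lemma. By [1, Theorem 8(i)], $Z(\bar z)$ has full row rank whenever $(A,B)$ is controllable and $\bar u$ is persistently exciting of order $n+1$ for $\mathcal A$. Taking pseudoinverses for $G$ and $G_d$ then gives error $O(\varepsilon)$ without knowledge of $(A,B,E)$. Thus the prior knowledge built into $\mathcal F_\varepsilon$ has the order of accuracy that [1] provides.

**Remark 1 (The accuracy of a linear model).** By controllability, $[A-I\ \ B]$ has a right inverse $\Gamma$. By (3), for small $\varepsilon$ the map $v\mapsto-\varepsilon E-(f-f_\varepsilon)(\Gamma v)$ is a contraction of a ball of radius $O(\varepsilon)$. Its fixed point gives an equilibrium $\Gamma v$ of (1). The linearization there is a linear system in deviation variables, and it differs from $\ell_f$ by $O(\varepsilon)$ in $\|\cdot\|_\varepsilon$.

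An affine model therefore improves on the order of accuracy of a linear one only if its error is $o(\varepsilon)$. This leads us to study
$$T^\star=\min\{\,T: R_T(\varepsilon)=o(\varepsilon)\text{ as }\varepsilon\to0\,\}.$$

## 3 The offset index

Let $S_0=\{0\}$ and $S_j=\operatorname{im}[\,B\ \ AB\ \cdots\ A^{j-1}B\,]$. The *offset index* of (2) is
$$c=\min\{\,j\ge0:\ E,AE,\dots,A^jE\text{ are linearly dependent modulo }S_j\,\}.$$
We say that $(A,B)$ has *generic controllability indices* if $\dim S_j=\min(mj,n)$ for all $j$. Every controllable single-input pair has this property.

The *delay line* is the pair defined by $Ax+Bu=(x_2,\dots,x_n,u)$. Written around a point $(x,u)=\bar y\in\mathbb R^{n+1}$, it has the offset $E_a=\bar y(a+1)-\bar y(a)$.

**Lemma 2 (Properties of the offset index).**

(i) One has $c\le n$, and $c=0$ if and only if $E=0$. The index is invariant under linear state feedback and linear changes of state coordinates.

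(ii) If the controllability indices are generic, then $c\le\lceil n/(m+1)\rceil$. For almost every $(A,B,E)$, the indices are generic and equality holds.

(iii) For the delay line, $c$ is the largest order for which the sequence $\bar y$ is persistently exciting for $\mathcal A$, or zero if there is no such order.

Every controllable single-input pair is feedback equivalent to the delay line. Hence, for one input, the offset index is the excitation order of [1], applied to the operating point instead of the input.

## 4 Data requirements for linearization

### 4.1 A lower bound

**Theorem 1 (Short experiments).** There is $\gamma>0$, depending only on $(A,B,E)$, such that the following hold for all $\varepsilon,M>0$.

(i) If, for some integer $0\le i\le c$,
$$T\le(i+1)\bigl(k-(m+\tfrac12)i\bigr), \tag{5}$$
then $R_T(\varepsilon)\ge\gamma M\varepsilon$.

(ii) If $T\le(i+1)\bigl(n-(m+\frac12)i\bigr)$ for some integer $0\le i<c$, then every measurable randomized procedure of length $T$ has expected error at least $\gamma M\varepsilon$ on some $f\in\mathcal F_\varepsilon$.

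(iii) Both statements remain true, with the same $\gamma$, if the data come from $\sigma x=(1-h)x+hf(x,u)$ for any $h\in(0,1]$.

The proof fits one quadric to the part of the state that future inputs cannot influence within $i$ steps. Time invariance turns it into $i+1$ quadrics, all vanishing on the data. Because of the offset, they cannot all be singular at the operating point. Adding one of them to the plant changes the linearization and leaves the data unchanged.

Part (iii) concerns the Euler discretization of $\dot x=f(x,u)-x$. It shows that a smaller time step does not help, although it makes the motion per step arbitrarily small.

### 4.2 A matching experiment

**Theorem 2 (Sufficient length).** One has
$$T^\star\le T_c:=(c+1)\bigl(k+1-\tfrac c2\bigr).$$
Error $o(\varepsilon)$ is achieved at length $T_c$ by open-loop experiments and the predictor (4).

The experiment follows a motion with $c$ modes that passes close to the operating point. It probes the other $k-c$ directions with a much smaller amplitude.

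**Corollary 1 (Least experiment length).**

(i) If $E=0$, then $T^\star=n+m+1$.

(ii) If the controllability indices are generic, then for every $E$,
$$\tfrac14(c+1)(n+m)<T^\star\le(c+1)(n+m+1).$$
In particular, $T^\star=\Theta(n+m+n^2/m)$ for almost every $(A,B,E)$.

(iii) If $m=1$, then for every controllable pair and almost every $E$,
$$\tfrac16(n+1)^2<T^\star\le\tfrac38(n+3)^2 .$$
For such $E$, randomized procedures need more than $n^2/6$ samples to reach expected error $o(\varepsilon)$.

(iv) Along any sequence of systems with $n\to\infty$ and $mc=o(n)$, one has $T^\star\sim(c+1)(n+m)$.

### 4.3 Higher orders of accuracy

Let $\nu$ be the least integer with $S_\nu=\mathbb R^n$.

**Theorem 3 (Arbitrary order).** For every integer $p\ge1$ and every $T\ge(\nu+1)(k+2p)$, one has $R_T(\varepsilon)=O(\varepsilon^p)$.

For a generic single-input system, the optimal error thus has a threshold. It stays of order $\varepsilon$ up to $n^2/6$ samples, while $n^2+O(pn)$ samples give order $\varepsilon^p$.

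## 5 Discussion

### 5.1 Comparison with the fundamental lemma

The shortest inputs that are persistently exciting of order $d$ for $\mathcal A$ have length $(m+1)d$. This is one more than stated in [1, Section 6.2], because the row of ones needs its own column. The length is attained by $u(ad)=e_a$ for $a=1,\dots,m$, with $u=0$ elsewhere.

For one input and horizon $L$, the shortest experiments of [1] therefore have length $2(n+L)$. At a generic operating point, Theorem 1 applies to them whenever $2(n+L)\le n^2/6$. Their first-order accuracy then cannot be improved by choosing or regularizing $g$ differently. This does not conflict with the practical stability result of [3], which relies only on a quadratic bound for the remainder.

### 5.2 Where the extra samples come from

Theorem 1 is not a count of unknown second derivatives. There are just as many at an equilibrium, where $k+1$ samples suffice. If the state can be reset, finite differences need only $k+1$ samples at any operating point. The quadratic cost arises from the combination of an offset and a single trajectory.

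### 5.3 Prior knowledge

Knowing $(A,B,E)$ makes the lower bound stronger, but Theorem 2 uses this knowledge. A preliminary experiment of the type in [1] can replace it.

**Corollary 2 (Unknown nominal system).** Let $\mathcal K$ be a compact set of triples $(A,B,E)$ with $(A,B)$ controllable, and let $c$ be their largest offset index. There are procedures of length $(m+1)(n+1)+n+T_c$ that start at $x(1)=0$, use only $\mathcal K,M,\varepsilon$, and have error $o(\varepsilon)$ uniformly over the corresponding classes $\mathcal F_\varepsilon$.

## 6 Example

Consider the delay line. Lemma 2(iii) and Theorems 1 and 2 give the following bounds.

| Operating point $\bar y(a)$ | $c$ | Least length |
|---|---|---|
| constant | $0$ | $T^\star=n+2$ |
| $a$, the ramp of [1, Example 1] | $1$ | $2n\le T^\star\le2n+3$ |
| $a^2$, with $n\ge3$ | $2$ | $3n-5\le T^\star\le3n+3$ |

In the last case, the $2n+2$ samples of the fundamental lemma are insufficient for $n\ge8$.

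The index is largest, for instance, when a unit step has travelled halfway down the line. The constant $\gamma$ can then be made explicit.

**Proposition 1 (A step in a delay line).** For the delay line with $E=e_{\lceil n/2\rceil}$, one has $c=\lceil n/2\rceil$. If (5) holds with $1\le i\le c$, then $R_T(\varepsilon)\ge M\varepsilon/(4\sqrt i)$.

Take $n=59$ and $i=20$. The fundamental lemma gives error $O(\varepsilon)$ with 120 samples. Every deterministic procedure with at most 630 samples has worst-case error above $M\varepsilon/18$. Error $o(\varepsilon)$ is achievable with 1426 samples, compared with 61 at an equilibrium.

## 7 Conclusion

When the data come from a nonlinear plant, the linear data requirement of the affine fundamental lemma generically holds only for first-order accuracy. Beyond that order, the required length grows with the offset index.

The constants $1/6$ and $3/8$ in the generic single-input case do not match, and we have not determined $T^\star$ up to an absolute constant for arbitrary controllability indices. The upper bounds are asymptotic and assume exact state measurements. We make no claim about their sensitivity to noise.

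## Appendix A: Proofs

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The first claim follows from (3) by induction on $t$. Put $q(z)=\frac12D^2f(0)[z,z]$. Taylor's theorem gives
$$(f-\ell_f)(z_d(t))=\varepsilon^2q(\bar z(t))+O(\varepsilon^3).$$
Since (4) reproduces affine maps and $G_d=G+O(\varepsilon)$,
$$(\hat\ell-\ell_f)(z)=\varepsilon^2(\Lambda_Gq)(z/\varepsilon)+O(\varepsilon^3)\operatorname{col}(1,z/\varepsilon),$$
where $\Lambda_G$ acts componentwise. Each of the $n$ components of $q$ has Hessian of norm at most $M$. Taking $\|\cdot\|_\varepsilon$ proves the bound. ∎

*Proof of Lemma 2.* (i) The first two claims follow from $S_n=\mathbb R^n$ and $S_0=\{0\}$. Invariance under coordinate changes is clear. Feedback preserves each $S_j$, and $(A+BF)^lE-A^lE\in S_l$.

(ii) For $j=\lceil n/(m+1)\rceil$, the quotient $\mathbb R^n/S_j$ has dimension at most $j$, so $c\le j$. The generic statements are maximal-rank conditions on polynomial matrices, so one example of each suffices. Set $e_a=0$ for $a>n$. The choice $Ae_a=e_{a+m}$, $B=[e_1\ \cdots\ e_m]$ has generic indices. Next take $Ae_a=e_{a+m+1}$, $E=e_1$, and $B=[e_2\ \cdots\ e_{m+1}]$. For $j<n/(m+1)$, the columns of $[E\ \cdots\ A^jE\ \ B\ \cdots\ A^{j-1}B]$ are distinct unit vectors.

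(iii) The space $S_j$ is spanned by the last $j$ unit vectors. For $l\le j$, the first $n-j$ entries of $A^lE$ are $E_{1+l},\dots,E_{n-j+l}$. Hence $\sum_{l\le j}\chi_lA^lE\in S_j$ exactly when $\chi^\top H_{j+1}(\bar y)$ is a constant row. A nonzero such $\chi$ exists exactly when $\bar y$ is not persistently exciting of order $j+1$ for $\mathcal A$. Since excitation of one order implies all lower orders, the claim follows. ∎

### A.2 The lower bound

**Lemma 3 (A quadric hidden by the data).** Let $i\ge1$ and $j\ge i-1$, and put $d=n-\dim S_j$. Suppose that $E,\dots,A^{i-1}E$ are linearly independent modulo $S_j$. Then there is $\gamma_0>0$ with the following property. For every $h\in(0,1]$ and every trajectory of
$$\sigma x=(1-h)x+h(Ax+Bu+E) \tag{6}$$
of length $T\le(i+1)(d-i/2)$, some polynomial $q$ of degree at most two satisfies
$$q(z(1))=\dots=q(z(T))=0,\qquad \|D^2q\|\le1,\qquad\gamma_0\le\|q\|_\circ\le1. \tag{7}$$
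If $j\ge i$, then $q$ can be taken to depend on $x$ alone.

*Proof.* **Step 1: one quadric.** Let $Y=S_j^\perp$. Write $\pi x$, and also $\pi z$, for the orthogonal projection of $x$ onto $Y$. The space $U=\operatorname{span}\{\pi E,\dots,\pi A^{i-1}E\}$ has dimension $i$.

Let $W$ consist of the polynomials $\psi(y)=a+b^\top y+y^\top Qy$ on $Y$ for which $Q$ is symmetric and its quadratic form vanishes on $Y\cap U^\perp$. For such $Q$, the condition $QU=0$ implies $Q=0$. Moreover,
$$\dim W=1+d+id-\tbinom i2>T+i .$$
Extend the trajectory with arbitrary inputs. By the dimension count, some nonzero $\psi\in W$ vanishes at $\pi x(1),\dots,\pi x(T+i)$.

**Step 2: its time shifts.** Define
$$N=\begin{bmatrix}A-I&B\\0&0\end{bmatrix},\qquad \bar E=\begin{bmatrix}E\\0\end{bmatrix},\qquad v(z)=Nz+\bar E,\qquad \Phi(z)=z+hv(z).$$
Thus $\Phi$ advances (6) while holding the input constant. With $A_h=I+h(A-I)$, the state part of $\Phi^l(z)$ is
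$$A_h^lx+h\sum_{s<l}A_h^s(Bu+E). \tag{8}$$
The pair $(A_h,hB)$ has the same spaces $S_l$ as $(A,B)$. For $1\le l\le i$, the inputs $u(t+1),\dots,u(t+l-1)$ affect $x(t+l)$ only within $S_{l-1}\subseteq S_j$. Therefore $\pi\Phi^l(z(t))=\pi x(t+l)$. It follows that $\psi\circ\pi\circ\Phi^l$ vanishes on the data for $0\le l\le i$.

On polynomials of degree at most two, define for $h\in[0,1]$
$$\Delta_hq=Dq[v]+\tfrac h2D^2q[v,v].$$
For $h>0$ this equals $(q\circ\Phi-q)/h$. Hence the polynomials $q_l=\Delta_h^l(\psi\circ\pi)$, $0\le l\le i$, have degree at most two and vanish on the data. If $j\ge i$, then by (8) they do not depend on $u$.

**Step 3: they cannot all be singular.** We claim that, for every $h\in[0,1]$ and $\psi\in W$, the equalities $\|q_0\|_\circ=\dots=\|q_i\|_\circ=0$ force $\psi=0$. The first gives $a=0$ and $b=0$, so it remains to show $QU=0$.

Suppose $h>0$. For $1\le l\le i$, the function $\psi\circ\pi\circ\Phi^l=(1+h\Delta_h)^lq_0$ has zero gradient at the origin. By (8), the linear part of $\pi\circ\Phi^l$ is $z\mapsto\pi(A_h^lx+hA_h^{l-1}Bu)$. This map is onto $Y$, because controllability gives
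$$\mathbb R^n=\operatorname{im}A_h^l+\operatorname{im}(A_h^{l-1}B)+S_{l-1}.$$
By the chain rule, $Qy_l=0$, where $y_l=\pi\Phi^l(0)=h\sum_{s<l}\pi A_h^sE$. The vectors $y_1,\dots,y_i$ span $U$.

Suppose $h=0$. Write $q_0=z^\top P_0z$ with $P_0=\pi^\top Q\pi$, and put $P_{l+1}=P_lN+N^\top P_l$. If $q_l=z^\top P_lz$, then $q_{l+1}=z^\top P_{l+1}z+2z^\top P_l\bar E$. Induction gives $P_l\bar E=0$ for $l<i$. Since
$$P_l=\sum_{s=0}^l\tbinom ls(N^\top)^sP_0N^{l-s},$$
a second induction gives $P_0N^l\bar E=0$ for $l<i$. Thus $Q\pi(A-I)^lE=0$ for $l<i$, and again $QU=0$.

**Step 4: uniformity.** Fix a norm on $W$. The coefficients of the $q_l$ are continuous in $(h,\psi)$. On the compact set where $h\in[0,1]$ and $\psi$ has unit norm, they are bounded. By Step 3, $\max_l\|q_l\|_\circ$ has a positive minimum on this set. Rescaling a maximizing $q_l$ gives (7). ∎

The reduction from Lemma 3 to Theorem 1 uses the standard indistinguishability and averaging arguments of information-based complexity [12].

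*Proof of Theorem 1.* We treat all $h\in(0,1]$ at once, which includes (iii).

(i) Run a deterministic procedure on $f_\varepsilon$. Its data, divided by $\varepsilon$, form a trajectory of (6). If $i=0$, then $T\le k$, so a nonzero affine function vanishes on this trajectory and a multiple of it satisfies (7). If $1\le i\le c$, apply Lemma 3 with $j=i-1$. The independence assumption holds because $i-1<c$. The length assumption follows from (5), because $d\ge k-mi$.

For a unit vector $w\in\mathbb R^n$, consider
$$f_\pm(z)=f_\varepsilon(z)\pm M\varepsilon^2q(z/\varepsilon)\,w .$$
Both plants belong to $\mathcal F_\varepsilon$. By induction on $t$, the procedure makes the same choices and sees the same states on both as on $f_\varepsilon$. It therefore returns the same $\hat\ell$. Since $\|f_+-f_-\|_\varepsilon\ge2\gamma_0M\varepsilon$, its error is at least $\gamma_0M\varepsilon$ on one of them.

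(ii) Let $\mathcal Q$ be the space of polynomials of degree at most two in $x$, and let $D_0$ be its dimension. Give it a Euclidean norm with $|q|\ge\max(\|q\|_\circ,\|D^2q\|)$. Fix a unit vector $w\in\operatorname{im}B$, draw $q$ uniformly from the unit sphere of $\mathcal Q$, and use the plant
$$f_q(z)=f_\varepsilon(z)+M\varepsilon^2q(x/\varepsilon)\,w,$$
which belongs to $\mathcal F_\varepsilon$. By Fubini's theorem, it suffices to bound the average error for each fixed random seed.

Each transition reveals exactly one linear functional of $q$, namely $q(x(t)/\varepsilon)$, chosen from the past. Let $K_t$ be the common kernel of the first $t$ functionals, and let $r_t$ be the orthogonal projection of $q$ onto $K_t$.

Since $w\in\operatorname{im}B$, the sequence $x/\varepsilon$ is a state trajectory of (6) for a modified input. For $i\ge1$, Lemma 3 applies with $j=i<c$ and $d\ge n-mi$. For $i=0$, use an affine function of $x$. In either case, $K_T$ contains a unit vector $q'$ with $\|q'\|_\circ\ge\gamma_1$, where $\gamma_1>0$ depends only on $(A,B,E)$.

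A uniform distribution on a sphere, conditioned on a linear functional, is uniform on the section. By induction, the first $t$ observations determine $q-r_t$ and leave $r_t$ uniform on a sphere in $K_t$. A functional that lowers the kernel dimension from $s$ to $s-1$ multiplies the expected squared radius by $(s-1)/s$. Thus $|r_t|^2/\dim K_t$ is a martingale, and
$$\mathbb E|r_T|\ge\mathbb E|r_T|^2\ge1/D_0 .$$

Given the data, choose a linear functional $\mu$ with $|\mu(\cdot)|\le\|\cdot\|_\circ$ and $\mu(q')\ge\gamma_1$. A coordinate of a uniform unit vector in $K_T$ has mean absolute value at least $1/D_0$. Hence
$$\mathbb E\bigl[\|r_T\|_\circ\mid\text{data}\bigr]\ge\gamma_1|r_T|/D_0 .$$
The conditional law of $r_T$ is symmetric. By the triangle inequality, the average error is therefore at least $M\varepsilon\,\mathbb E\|r_T\|_\circ\ge\gamma_1M\varepsilon/D_0^2$.

Finally, take $\gamma$ to be the least of the finitely many constants obtained. ∎

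*Proof of Proposition 1.* Put $r=\lceil n/2\rceil$ and let $1\le i\le r$. The vectors $A^lE=e_{r-l}$, $0\le l<i$, are orthonormal and orthogonal to $S_{i-1}$. Hence $c\ge r$, and Lemma 2(ii) gives equality.

Use the proof of Lemma 3 with $h=1$ and $j=i-1$. The linear part of $\pi\circ\Phi^l$ selects $d$ consecutive coordinates of $z$. Let $\mu=\max_{l\le i}\|\psi\circ\pi\circ\Phi^l\|_\circ$, which is positive by Step 3. Then $|b+2Qy_l|\le\mu$ for $0\le l\le i$, with $y_0=0$. Since $y_{l+1}-y_l=e_{r-l}$, we get $|Qe_{r-l}|\le\mu$ for $l<i$.

Let $\Pi$ be the orthogonal projector onto $U$. Then $\|Q\Pi\|\le\mu\sqrt i$ and $Q=Q\Pi+\Pi Q(I-\Pi)$, so $\|2Q\|\le4\mu\sqrt i$. Dividing a maximizing $\psi\circ\pi\circ\Phi^l$ by $4\mu\sqrt i$ gives (7) with $\gamma_0=1/(4\sqrt i)$. Conclude as in Theorem 1(i). ∎

### A.3 The matching experiment

The next lemma approximates the offset by $c$ modes, in the spirit of almost controlled invariant subspaces [13]. It uses pole assignment [14]: for a controllable real pair, every self-conjugate spectrum is attained by a real state feedback.

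**Lemma 4 (Modal approximation).** For every $\eta>0$ there are $\lambda_1,\dots,\lambda_k\in\mathbb C$ and a basis $\zeta_j=\operatorname{col}(\xi_j,p_j)$ of $\mathbb C^k$, with $A\xi_j+Bp_j=\lambda_j\xi_j$, such that:

(a) the pairs $(\lambda_j,\zeta_j)$ with $j\le c$ form a set closed under conjugation, and those with $j>c$ are real;

(b) with $\lambda_0=1$, the products $\lambda_a\lambda_b$, $0\le a\le b\le k$, are distinct;

(c) $|\xi_1+\dots+\xi_c-E|<\eta$.

*Proof.* Consider tuples in which prescribed entries are real and the others occur in conjugate pairs. After a complex linear change of variables, these are just the real tuples. Hence a nonzero complex polynomial cannot vanish on a nonempty open set of them. We use this fact twice.

Suppose $c\ge1$. There are a nonzero real polynomial $\chi$ of degree at most $c$ and vectors $w_l$ such that
$$\chi(A)E=\sum_{l<c}A^lBw_l. \tag{9}$$
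The matrix $[\,\chi(A)\ \ B\ \cdots\ A^{c-1}B\,]$ has full row rank. Indeed, division by $\chi$ shows that a left null vector annihilates every $A^lB$, so it is zero. The kernel of this matrix therefore varies continuously near $\chi$. Thus every nearby $\tilde\chi$ of degree at most $c$ satisfies (9) with some $(\tilde E,\tilde w)$ near $(E,w)$.

First perturb $\chi$ to have degree exactly $c$. Then perturb its roots $\lambda_1,\dots,\lambda_c$ and choose real $\lambda_{c+1},\dots,\lambda_k$. By the fact above, we can arrange that (b) holds, that no $\lambda_j$ with $j\ge1$ is an eigenvalue of $A$, and that $|\tilde E-E|<\eta/2$. Expanding $s^l/\tilde\chi(s)$ in partial fractions gives
$$\tilde E=\sum_{j\le c}(\lambda_jI-A)^{-1}Bp_j,$$
with conjugate vectors $p_j$ for conjugate roots. Set $p_j=0$ for $j>c$. If $c=0$, then $E=0$ and only the choice of real $\lambda_j$ is needed.

Put $\zeta_j=\operatorname{col}((\lambda_jI-A)^{-1}Bp_j,\,p_j)$. Then $\det[\zeta_1\ \cdots\ \zeta_k]$ is a polynomial in $p_1,\dots,p_k$. The pair
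$$\left(\begin{bmatrix}A&B\\0&0\end{bmatrix},\begin{bmatrix}0\\I\end{bmatrix}\right)$$
is controllable by the Hautus test. So some matrix $\operatorname{col}([A\ \ B],F)$ has the distinct eigenvalues $\lambda_1,\dots,\lambda_k$. Its eigenvectors have the stated form and are a basis, so the determinant is not identically zero. An arbitrarily small perturbation of the $p_j$ respecting (a) makes it nonzero and preserves (c). ∎

*Proof of Theorem 2.* Apply Lemma 4 and put $E'=\xi_1+\dots+\xi_c$. Choose $z^*=O(\eta)$ with $[A-I\ \ B]z^*=E'-E$. In the variable $z-z^*$, system (2) has offset $E'$.

By (b), $\lambda_j\ne1$ for $j\ge1$. Introduce complex affine coordinates $\omega_1,\dots,\omega_k$ by
$$z=z^*+\sum_{j\le c}\frac{\omega_j-1}{\lambda_j-1}\,\zeta_j+\sum_{j>c}\omega_j\zeta_j .$$
For $\delta>0$, define $\bar z(t)$ by $\omega_j=\lambda_j^{t-1}$ for $j\le c$ and $\omega_j=\delta\lambda_j^{t-1}$ for $j>c$. This sequence is real by (a). It is a trajectory of (2), because $A\xi_j+Bp_j=\lambda_j\xi_j$ and
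$$\frac{\lambda^t-1}{\lambda-1}=\lambda\,\frac{\lambda^{t-1}-1}{\lambda-1}+1 .$$

With $\omega_0=1$, let $\mathcal P$ be the span of the monomials $\omega_a\omega_b$ with $0\le a\le c$ and $a\le b\le k$. It has dimension $T_c$ and contains all affine functions. Along $\bar z$, such a monomial equals $(\lambda_a\lambda_b)^{t-1}$, multiplied by $\delta$ if $b>c$. By (b) and the Vandermonde determinant, every function $q$ has a unique interpolant in $\mathcal P$ at $\bar z(1),\dots,\bar z(T_c)$. Let $\Lambda q$ be the first-order Taylor polynomial of that interpolant at $z^*$.

For $q\in\mathcal P$, this is the Taylor polynomial of $q$ itself. The remaining quadratic monomials are $\omega_a\omega_b$ with $a,b>c$, and their first-order Taylor polynomials at $z^*$ are zero. Their values on the data are $O(\delta^2)$, so their interpolants have coefficients $O(\delta)$. Hence, for quadratic forms $q$ in $z$ with $\|D^2q\|\le1$,
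$$\|\Lambda q\|_\circ\le|z^*|+\tfrac12|z^*|^2+C_\eta\delta .$$

The real part of $\Lambda$ satisfies the same bound and reproduces real affine functions. It is therefore $\Lambda_G$ for a real right inverse $G$ of $Z(\bar z)$. Choosing first $\eta$ and then $\delta$ small makes $\beta(G)$ arbitrarily small. Lemma 1 now gives $\limsup_{\varepsilon\to0}R_{T_c}(\varepsilon)/\varepsilon=0$. ∎

*Proof of Corollary 1.* The upper bounds follow from Theorem 2. For (i) and (iv), use Theorem 1(i) with $i=c$.

For (ii), put $i_0=\lfloor k/(2m+1)\rfloor$ and $i=\min(c,i_0)$. By Lemma 2(ii), $c\le k/(m+1)<2(i_0+1)$, so $i+1\ge(c+1)/2$. Also $k-(m+\frac12)i\ge k/2$. Theorem 1(i) gives the lower bound, and Lemma 2(ii) gives the generic value of $c$.

For (iii), Lemma 2 and Proposition 1 show that $c=\lceil n/2\rceil=\lfloor k/2\rfloor$ for almost every $E$. Use $i=\lfloor k/3\rfloor$ in Theorem 1(i) and $i=\lfloor n/3\rfloor$ in Theorem 1(ii). ∎

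*Proof of Corollary 2.* Fix $\beta>0$. For each triple in $\mathcal K$, the proof of Theorem 2 gives a design $(\bar x(1),\bar u,G)$ of length at most $T_c$ and bias below $\beta$. For a nearby triple $\theta$, the same initial state and input generate a trajectory $\bar z_\theta$. By continuity, $G(Z(\bar z_\theta)G)^{-1}$ still has bias below $\beta$ on a compact neighborhood. The associated matrix $G_d=G(Z(z_d/\varepsilon)G)^{-1}$ is computed without knowing $\theta$. The interiors of finitely many such neighborhoods cover $\mathcal K$.

First apply $\varepsilon$ times the input of Section 5.1 with $d=n+1$. By [1, Theorem 8(i)], Lemma 1, and compactness, this estimates $\theta$ within $O(\varepsilon)$, uniformly on $\mathcal K$. Since the cover has a Lebesgue number, for small $\varepsilon$ the estimate identifies a neighborhood containing $\theta$.

Next, use the estimated model to steer to the corresponding $\varepsilon\bar x(1)$ in $n$ steps. By (3), the steering error is $O(\varepsilon^2)$. Finally, run the selected design. Lemma 1 bounds the error by $nM\beta\varepsilon+O(\varepsilon^2)$, uniformly on $\mathcal K$. Since $\beta$ is arbitrary, the claim follows. ∎

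### A.4 Higher orders

The procedure returns repeatedly to the operating point and corrects each return using the previous one, as in iterative learning control [15].

*Proof of Theorem 3.* A *cycle* starts at a state $x$, applies an input $u$, and then applies $\nu$ further inputs, stacked in $w$. Write its final state as
$$Pz+Cw+\varepsilon E_0+r(z,w),$$
where the first three terms are the final state for $f_\varepsilon$. By the definition of $\nu$, the matrix $C$ has a right inverse $\Gamma$. By (3) and the chain rule, $r=O(\varepsilon^2)$ and $Dr=O(\varepsilon)$ on every ball of radius $\rho\varepsilon$ with $\rho$ fixed.

Define targets $a_s=\operatorname{col}(a_s^x,a_s^u)\in\mathbb R^k$ by $a_{2p+j}=\varepsilon^pe_j$ for $1\le j\le k$, and $a_s=0$ otherwise. Start from $x_1=0$ and put $r_0=0$. In cycle $s=1,\dots,2p+k$, which begins at the state $x_s$, use
$$z_s=\operatorname{col}(x_s,a_s^u),\qquad w_s=\Gamma\bigl(a_{s+1}^x-Pz_s-\varepsilon E_0-r_{s-1}\bigr).$$
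The residual $r_s=r(z_s,w_s)$ is known at the end of the cycle. With $\eta_0=0$ and $\eta_s=r_s-r_{s-1}$, we have
$$z_s=a_s+\operatorname{col}(\eta_{s-1},0).$$

As long as the earlier residuals have norm at most $\varepsilon$, the point $(z_s,w_s)$ lies in a ball of radius $\rho\varepsilon$ with $\rho$ fixed. Then $r_s=O(\varepsilon^2)$, so for small $\varepsilon$ this holds in every cycle. In particular, $\eta_1=O(\varepsilon^2)$. For $s\ge2$, the bound on $Dr$ gives
$$|\eta_s|\le O(\varepsilon)\bigl(|z_s-z_{s-1}|+|w_s-w_{s-1}|\bigr)\le O(\varepsilon)\bigl(|\eta_{s-1}|+|\eta_{s-2}|+\varepsilon^p\bigr).$$
By induction, $\eta_s=O(\varepsilon^{2+\lfloor s/2\rfloor}+\varepsilon^{p+1})$.

Thus $z_{2p},\dots,z_{2p+k}$ lie within $O(\varepsilon^{p+1})$ of $0,\varepsilon^pe_1,\dots,\varepsilon^pe_k$, respectively. The values of $f$ at these points have been observed. Let $\hat\ell$ be their affine interpolant. Since $f-\ell_f=O(\varepsilon^{2p})$ at these points, $\hat\ell-\ell_f$ has derivative $O(\varepsilon^p)$ and value $O(\varepsilon^{2p})$ at the origin. Hence $\|\hat\ell-\ell_f\|_\varepsilon=O(\varepsilon^p)$. ∎
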